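\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{A short proof of the dimension criteria for relative generic
controllability and stabilizability\\ of port-Hamiltonian descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Ilchmann, Kirchhoff and Schaller determined the dimensions for which linear
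port-Hamiltonian descriptor systems are relative generically controllable or
stabilizable. We give a short proof of their two theorems. It covers all five
controllability and all three stabilizability concepts, for conservative,
semi-dissipative and dissipative systems with real or complex coefficients.
An elementary factorization of the energy matrices shows that any two systems
are joined by a quadratic curve of port-Hamiltonian systems. It then suffices
to evaluate one polynomial at one tridiagonal system.

\paragraph{Keywords}
port-Hamiltonian descriptor system $\cdot$ relative genericity $\cdot$
controllability $\cdot$ stabilizability $\cdot$ resultant

\paragraph{Nomenclature}\ \\[2mm]
\begin{tabular}{lp{330pt}}
$\KK$ & $\RR$ or $\CC$\\
$\ell,\ n,\ m$ & positive integers: the numbers of equations, states and inputs\\
$k,\ d$ & $:=\min\{\ell,n\}$, \ $:=\min\{\ell,n+m\}$, resp.\\
$M^*,\ M^+$ & conjugate transpose and Moore--Penrose inverse of a matrix $M$\\
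$\overline{\CC}_+$ & $:=\{\lambda\in\CC\mid\re\lambda\geq0\}$\\
$\Pi_j$ & the space of polynomials in $\KK[s]$ of degree less than $j$
\end{tabular}

\section{Introduction}

This note concerns port-Hamiltonian descriptor systems
\begin{equation}\label{eq:pH}
\tfrac{\mathrm d}{\mathrm dt}Ex=(J-R)Qx+Bu,
\end{equation}
whose coefficients $E,Q\in\KK^{\ell\times n}$, $J,R\in\KK^{\ell\times\ell}$ and
$B\in\KK^{\ell\times m}$ satisfy
\begin{equation}\label{eq:structure}
J=-J^*,\qquad R=R^*\geq0,\qquad E^*Q=Q^*E\geq0.
\end{equation}
The question is for which $\ell,n,m$ a typical system of this kind is
controllable or stabilizable.

For ordinary linear systems, controllability holds on an open and dense set
(Lee and Markus~\cite{LM67}, 1967), and indeed outside a proper algebraic set
(Wonham~\cite{Won74}, 1974). For unstructured differential-algebraic systems
\begin{equation}\label{eq:DAE}
\tfrac{\mathrm d}{\mathrm dt}Ex=Ax+Bu,
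\end{equation}
Ilchmann and Kirchhoff~\cite{IK21} found in 2021 that the answer is decided by
comparing $\ell$ with $n+m$. Constraints on the coefficients call for
genericity relative to a reference set. This notion is due to
Kirchhoff~\cite{Kir21}, who applied it to port-Hamiltonian ordinary
differential equations, and it was developed further in~\cite{IK23}. In 2023,
Ilchmann, Kirchhoff and Schaller~\cite[Thms.~4.1 and~5.1]{IKS23} proved that the
dimension criteria for~\eqref{eq:pH} are the same as those for~\eqref{eq:DAE}.

Theirs is the only earlier proof we know of. Its main obstacle is that the
pairs $(E,Q)$ in~\eqref{eq:structure} do not form a convex set. They therefore
perturb $E$ to full rank, fix it, and work in the convex fibre over~$E$. This
takes a chain of perturbation lemmata, rules for changing the reference set,
and a ten-part proposition~\cite[Prop.~3.11]{IKS23}. The proposition is proved
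separately for $\ell\geq n$ and $\ell<n$, with examples adapted to each fibre.

We reprove both theorems in full. The admissible pairs are exactly
\[
(E,Q)=\big(KX,(I-K)X\big),\qquad 0\leq K=K^*\leq I,\quad X\in\KK^{\ell\times n},
\]
and the parameters $(K,X)$ do range over a convex set. Hence a polynomial which
is nonzero at a single conservative system is nonzero on a dense subset of each
reference set. No normal form, fibre or change of reference set is needed. One
tridiagonal example, with a free sign, serves for all dimensions and both
theorems, and an eigenvector argument replaces the computation of the generic
rank of $[E,(J-R)Q,B]$.

The ingredients have the following origins. The factorization is a matrix form
of Kre\u{\i}n's theorem on self-adjoint extensions of Hermitian
contractions~\cite{Kre47}: the matrix $2K-I$ extends $(E+Q)x\mapsto(E-Q)x$. For
regular pencils $sE-Q$ it also follows from the diagonal form of Mehl, Mehrmann
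and Wojtylak~\cite[Prop.~9]{MMW18}. We prove it directly. The resultant of two
minors is used as in~\cite{IK21,IKS23}, the tridiagonal matrix $J_0$ below
appears in~\cite{Kir21,IKS23}, and the sufficiency of one example for a
\emph{convex} reference set is~\cite[Lem.~2.13]{IKS23}. Our contribution is to
combine them by means of the factorization. From systems theory we quote only
the rank criteria of Berger and Reis~\cite{BR13}, which are also the starting
point of~\cite{IKS23}.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:sets}
constructs a relative generic set on which the relevant ranks are known. The
theorems on controllability and stabilizability are deduced in
Sections~\ref{sec:contr} and~\ref{sec:stab}, and Section~\ref{sec:outlook}
comments on the scope of the method.

\section{Systems, rank criteria, and relative genericity}\label{sec:prelim}

\subsection{Classes of port-Hamiltonian systems}

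Let $\mathcal Z$ be the real vector space of all quintuples $z=(E,J,R,Q,B)$ of
the above sizes. The semi-dissipative, dissipative and conservative systems form
the reference sets
\begin{gather*}
\Sigma^{sdH}_{\ell,n,m}:=\{z\in\mathcal Z\mid\eqref{eq:structure}\text{ holds}\},\\
\Sigma^{dH}_{\ell,n,m}:=\{z\in\Sigma^{sdH}_{\ell,n,m}\mid R>0\},\qquad
\Sigma^{H}_{\ell,n,m}:=\{z\in\Sigma^{sdH}_{\ell,n,m}\mid R=0\}.
\end{gather*}
Throughout, $\Sigma$ is any one of these three sets. For $z\in\mathcal Z$ we put
\[
A:=(J-R)Q,\qquad P_z(s):=[sE-A,B].
\]

\subsection{Controllability and stabilizability concepts}

The eight concepts under study are defined in terms of trajectories
in~\cite[Def.~2.1]{BR13}; we follow the conventions
of~\cite[Sec.~2.2]{IKS23}. They enter only through the following criteria,
which the reader may take as definitions.

\begin{Proposition}[{Berger and Reis~\cite[Cor.~4.3]{BR13}}]\label{prop:criteria}
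Let the columns of $Z$ be a basis of $\ker E$, so that $Z$ is void if $E$ is
injective. System~\eqref{eq:DAE} has the property on the left exactly when the
condition on the right holds.
\begin{center}
\begin{tabular}{ll}
freely initializable & $\rk[E,A,B]=\rk[E,B]$\\[1mm]
impulse controllable & $\rk[E,A,B]=\rk[E,AZ,B]$\\[1mm]
behavioural controllable &
 $\forall\lambda\in\CC:\ \rk_{\KK(s)}[sE-A,B]=\rk[\lambda E-A,B]$\\[1mm]
completely controllable &
 $\forall\lambda\in\CC:\ \rk[E,A,B]=\rk[E,B]=\rk[\lambda E-A,B]$\\[1mm]
strongly controllable &
 $\forall\lambda\in\CC:\ \rk[E,A,B]=\rk[E,AZ,B]=\rk[\lambda E-A,B]$
\end{tabular}
\end{center}
Behavioural, complete and strong \emph{stabilizability} are characterized by
the last three conditions with $\overline{\CC}_+$ in place of $\CC$.
\end{Proposition}

For each concept, $S_{\text{concept}}$ denotes the set of all $z\in\Sigma$ for
which $(E,A,B)$ has that property.

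\subsection{Relative genericity}

A subset of $\mathcal Z$ is \emph{algebraic} if it is the common zero set of
finitely many real polynomials in the real coordinates of $\mathcal Z$. The zero
set of a polynomial over $\KK$ in the entries of $z$ is algebraic, as one sees
by taking real and imaginary parts.

\begin{Definition}[{\cite{Kir21,IK23}; see~\cite[Defs.~2.8 and~2.12]{IKS23}}]
\label{def:relgen}
A set $S\subseteq\Sigma$ is \emph{relative generic} in $\Sigma$ if, for some
algebraic set $\mathbb V\subseteq\mathcal Z$, the set $\Sigma\setminus\mathbb V$
is contained in $S$ and is Euclidean dense in~$\Sigma$.
\end{Definition}

In~\cite{IKS23} the coordinate $R=0$ of conservative systems is omitted, which
does not affect this notion. Supersets of relative generic sets are clearly
relative generic. Moreover, $\Sigma\setminus\mathbb V$ is open and dense in
$\Sigma\neq\emptyset$, so $S$ and $\Sigma\setminus S$ are never both relative
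generic.

\section{A relative generic set}\label{sec:sets}

We begin with the factorization. Consider the convex set
\[
\mathcal K:=\{K\in\KK^{\ell\times\ell}\mid K=K^*,\ 0\leq K\leq I\}.
\]
By the spectral theorem, a Hermitian matrix $K$ belongs to $\mathcal K$ exactly
when $K-K^2\geq0$.

\begin{Lemma}\label{lem:factor}
Matrices $E,Q\in\KK^{\ell\times n}$ satisfy $E^*Q=Q^*E\geq0$ if and only if
$E=KX$ and $Q=(I-K)X$ for some $K\in\mathcal K$ and $X\in\KK^{\ell\times n}$.
\end{Lemma}

\begin{proof}
If $E$ and $Q$ have this form, then $E^*Q=Q^*E=X^*(K-K^2)X\geq0$. Conversely, put
\[
X:=E+Q,\qquad G:=E^*X=E^*E+E^*Q,\qquad K:=EG^+E^*.
\]
The matrices $G$, $G^+$ and $K$ are Hermitian. From $G\geq E^*E$ we get
$\ker G\subseteq\ker E$. Since $I-G^+G$ maps into $\ker G$, it follows that
$KX=EG^+G=E$, and so $(I-K)X=Q$. Finally, $G^+=G^+GG^+$ gives
\[
K-K^2=EG^+(G-E^*E)G^+E^*\geq0.\qedhere
\]
\end{proof}

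This reduces density to a single example.

\begin{Lemma}\label{lem:onepoint}
Let $p$ be a polynomial over $\KK$ in the entries of $z$. If $p(z')\neq0$ for
some $z'\in\Sigma^H_{\ell,n,m}$, then $\{z\in\Sigma\mid p(z)\neq0\}$ is relative
generic in $\Sigma$.
\end{Lemma}

\begin{proof}
Only density has to be shown. Let $z\in\Sigma$. By Lemma~\ref{lem:factor}, the map
\[
\Phi(K,X,J,R,B):=\big(KX,\,J,\,R,\,(I-K)X,\,B\big)
\]
takes the values $z$ and $z'$ at points $w$ and $w'$ whose first components lie
in $\mathcal K$. Put $\gamma(t):=\Phi((1-t)w+tw')$. Along the segment from $w$
to $w'$, the $K$-component stays in $\mathcal K$, the $J$-component stays
skew-Hermitian, and the $R$-component is $1-t$ times that of $z$. Hence
$\gamma(t)\in\Sigma$ for $0\leq t<1$, again by Lemma~\ref{lem:factor}. The
polynomial $t\mapsto p(\gamma(t))$ is nonzero at $t=1$, so it has only finitely
many zeros. Thus $p(\gamma(t))\neq0$ for all small $t>0$, and $\gamma(t)\to z$
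as $t\to0$.
\end{proof}

Next we define the example. Recall that $k=\min\{\ell,n\}$ and
$d=\min\{\ell,n+m\}$, so that $k\leq d=\min\{\ell,k+m\}$. For
$\delta\in\{1,-1\}$, let $T_\delta(s)$ be the tridiagonal $\ell\times(k+m)$
matrix with $1$ on the superdiagonal and $-1$ on the subdiagonal, whose first
$k$ diagonal entries are $s$ and whose other diagonal entries are $\delta$. For
instance, if $(\ell,n,m)=(4,2,3)$, then
\[
T_\delta(s)=\left[\begin{array}{rr|rrr}
s&1&0&0&0\\ -1&s&1&0&0\\ 0&-1&\delta&1&0\\ 0&0&-1&\delta&1
\end{array}\right].
\]
Let $B_\delta$ consist of the last $m$ columns of $T_\delta(s)$. Let
$J_0\in\RR^{\ell\times\ell}$ have $-1$ on the superdiagonal, $1$ on the
subdiagonal and $0$ elsewhere, and put
\[
E_0:=\begin{bmatrix}I_k&0\\0&0\end{bmatrix}\in\RR^{\ell\times n},\qquad
z_\delta:=(E_0,J_0,0,E_0,B_\delta)\in\Sigma^H_{\ell,n,m}.
\]
Write $\widehat P_z(s)$ for $P_z(s)$ with the columns $k+1,\dots,n$ removed;
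nothing is removed if $\ell\geq n$. Since
$P_{z_\delta}(s)=[(sI-J_0)E_0,B_\delta]$, we have
$\widehat P_{z_\delta}(s)=T_\delta(s)$.

\begin{Proposition}\label{prop:U}
There is a relative generic set $U\subseteq\Sigma$ such that every $z\in U$
satisfies:
\begin{enumerate}
\item[(a)] $\rk[E,B]=d$;
\item[(b)] if $\ell\neq n+m$, then $\rk P_z(\lambda)=d$ for all $\lambda\in\CC$,
 and hence $\rk_{\KK(s)}P_z(s)=d$;
\item[(c)] if $\ell>n+m$, then $\rk[E,A,B]>\rk[E,B]=\rk[E,AZ,B]$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a)\quad Let $f_z(s)$ be the minor of $\widehat P_z(s)$ on the rows and columns
$1,\dots,d$. Only the first $k$ columns contain $s$. Hence $\deg f_z\leq k$, and
by multilinearity the coefficient $c(z)$ of $s^k$ is the corresponding minor of
$[E,B]$. So $c(z)\neq0$ implies~(a). For the example,
\begin{equation}\label{eq:c}
c(z_\delta)=\det\begin{bmatrix}I_k&\star\\0&\delta I_{d-k}+N\end{bmatrix}\neq0,
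\end{equation}
because the (possibly void) block $N$ is real and skew-symmetric. If $\ell=n+m$,
we take $U:=\{z\in\Sigma\mid c(z)\neq0\}$ and are done by
Lemma~\ref{lem:onepoint}.

\medskip\noindent
(b)\quad Let $\ell\neq n+m$. Define a second minor $g_z(s)$ of $\widehat P_z(s)$
by shifting the first one:
\begin{center}
\begin{tabular}{lll}
rows $1,\dots,d$, & columns $2,\dots,d+1$, & if $\ell<n+m$ \ (then $d=\ell<k+m$);\\
rows $2,\dots,d+1$, & columns $1,\dots,d$, & if $\ell>n+m$ \ (then $d<\ell$).
\end{tabular}
\end{center}
Again $\deg g_z\leq k$. The shifted submatrix of $T_\delta(s)$ is triangular
with diagonal entries $\pm1$, so $g_{z_\delta}=\pm1$. Let $\varrho(z)$ be the
determinant, in the monomial bases, of Sylvester's map
\[
\Pi_k\times\Pi_k\to\Pi_{2k},\qquad(a,b)\mapsto af_z+bg_z.
\]
Then $\varrho$ is a polynomial in the entries of $z$. At $z_\delta$ the map is
injective: $f_{z_\delta}$ has degree $k$ by~\eqref{eq:c}, so
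$af_{z_\delta}=\mp b\in\Pi_k$ forces $a=b=0$. By Lemma~\ref{lem:onepoint},
\[
U:=\{z\in\Sigma\mid c(z)\varrho(z)\neq0\}
\]
is relative generic in $\Sigma$. For $z\in U$ the map is onto, so $af_z+bg_z=1$
for some $a,b$. Thus two minors of $P_z$ of the maximal order $d$ have no common
zero, which is~(b).

\medskip\noindent
(c)\quad Let $\ell>n+m$ and $z\in U$. By~(a) and~(b), $[E,B]$ and all
$P_z(\lambda)$ are injective. In particular $Z$ is void, which gives the
equality. If $\rk[E,A,B]=\rk[E,B]$, then $A=EM+BF$ for some
$M\in\KK^{n\times n}$ and $F\in\KK^{m\times n}$. Choose $\lambda\in\CC$ and
$v\in\CC^n\setminus\{0\}$ with $Mv=\lambda v$. Then
\[
P_z(\lambda)\begin{bmatrix}v\\Fv\end{bmatrix}=E(\lambda v-Mv)=0,
\]
contradicting injectivity.
\end{proof}

\section{Relative generic controllability}\label{sec:contr}

Each controllability concept holds either everywhere or nowhere on $U$. This
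gives the first theorem.

\begin{Theorem}[{\cite[Thm.~4.1]{IKS23}}]\label{thm:contr}
Let $\KK\in\{\RR,\CC\}$, let $\ell,n,m\geq1$, and let $\Sigma$ be
$\Sigma^{H}_{\ell,n,m}$, $\Sigma^{sdH}_{\ell,n,m}$ or $\Sigma^{dH}_{\ell,n,m}$.
Then
\begin{center}
\begin{tabular}{clccl}
(i)&$S_{\text{freely initializable}}$&is relative generic in $\Sigma$&$\iff$&$\ell\leq n+m$,\\[1mm]
(ii)&$S_{\text{impulse controllable}}$&is relative generic in $\Sigma$&$\iff$&$\ell\leq n+m$,\\[1mm]
(iii)&$S_{\text{behavioural controllable}}$&is relative generic in $\Sigma$&$\iff$&$\ell\neq n+m$,\\[1mm]
(iv)&$S_{\text{completely controllable}}$&is relative generic in $\Sigma$&$\iff$&$\ell<n+m$,\\[1mm]
(v)&$S_{\text{strongly controllable}}$&is relative generic in $\Sigma$&$\iff$&$\ell<n+m$.
\end{tabular}
\end{center}
Whenever the condition on the right fails, the complement in $\Sigma$ of the set
on the left is relative generic in $\Sigma$.
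\end{Theorem}

\begin{proof}
We apply Proposition~\ref{prop:criteria} to $z\in U$, using (a)--(c) of
Proposition~\ref{prop:U}. Note that for $\ell\leq n+m$, (a) gives
\begin{equation}\label{eq:fullrow}
\rk[E,B]=\rk[E,AZ,B]=\rk[E,A,B]=\ell.
\end{equation}

\noindent
Case $\ell<n+m$:\quad By~\eqref{eq:fullrow} and~(b), every rank in
Proposition~\ref{prop:criteria} equals $\ell$. All five properties hold.

\medskip\noindent
Case $\ell>n+m$:\quad By~(b), $z$ is behavioural controllable. By~(c), it has
none of the other four properties.

\medskip\noindent
Case $\ell=n+m$:\quad By~\eqref{eq:fullrow}, $z$ is freely initializable and
impulse controllable. The polynomial
\begin{equation}\label{eq:det}
\det P_z(s)=\det[E,B]\,s^n+\text{terms of lower degree}
\end{equation}
has degree $n\geq1$. So $\rk_{\KK(s)}P_z(s)=\ell$, whereas
$\rk P_z(\lambda)<\ell$ at a zero $\lambda\in\CC$ of~\eqref{eq:det}. The other
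three properties therefore fail.

\medskip
Thus each set $S$ in (i)--(v) contains $U$ if its dimension condition holds.
Otherwise $\Sigma\setminus S$ contains $U$, so that $\Sigma\setminus S$ is
relative generic and $S$ is not.
\end{proof}

\section{Relative generic stabilizability}\label{sec:stab}

Only the case $\ell=n+m$ needs a further argument, and here the sign $\delta$
comes into play.

\begin{Theorem}[{cf.~\cite[Thm.~5.1]{IKS23}}]\label{thm:stab}
Under the assumptions of Theorem~\ref{thm:contr},
\begin{center}
\begin{tabular}{clccl}
(i)&$S_{\text{behavioural stabilizable}}$&is relative generic in $\Sigma$&$\iff$&$\ell\neq n+m$,\\[1mm]
(ii)&$S_{\text{completely stabilizable}}$&is relative generic in $\Sigma$&$\iff$&$\ell<n+m$,\\[1mm]
(iii)&$S_{\text{strongly stabilizable}}$&is relative generic in $\Sigma$&$\iff$&$\ell<n+m$.
\end{tabular}
\end{center}
If $\ell>n+m$, the complements in $\Sigma$ of the sets in~(ii) and~(iii) are
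relative generic in $\Sigma$. If $\ell=n+m$, each of the three sets and each of
their complements has non-empty interior in $\Sigma$.
\end{Theorem}

\begin{proof}
Case $\ell\neq n+m$:\quad The first two cases of the preceding proof apply
unchanged with $\overline{\CC}_+$ in place of $\CC$. For $\ell<n+m$, every
$z\in U$ has all three properties. For $\ell>n+m$, every $z\in U$ is behavioural
stabilizable, but neither completely nor strongly stabilizable.

\medskip\noindent
Case $\ell=n+m$:\quad Let $S$ be one of the three sets. For $\delta=\pm1$ put
\[
W_\delta:=\{z\in\mathcal Z\mid\det[E,B]\neq0,\text{ and }
\delta\re\lambda<0\text{ for every zero $\lambda$ of }\det P_z\}.
\]
This set is open by~\eqref{eq:det}, since the zeros of a polynomial of fixed
degree depend continuously on its coefficients. On $W_\delta$ we
have~\eqref{eq:fullrow} and $\rk_{\KK(s)}P_z(s)=\ell$. Hence
Proposition~\ref{prop:criteria} gives
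\[
W_{1}\cap\Sigma\subseteq S,\qquad W_{-1}\cap\Sigma\subseteq\Sigma\setminus S.
\]
We claim that $z_\delta\in W_\delta$. By~\eqref{eq:c},
$\det[E_0,B_\delta]\neq0$. Suppose that
\[
P_{z_\delta}(\lambda)=T_\delta(\lambda)=\diag(\lambda I_n,\delta I_m)-J_0
\]
annihilates a nonzero vector $v=(x,u)\in\CC^n\times\CC^m$. The first $n$ columns
of $T_\delta(\lambda)$ are linearly independent, because their rows
$2,\dots,n+1$ form a triangular matrix with diagonal entries $-1$. So $u\neq0$.
As $J_0$ is skew-Hermitian,
\[
0=\delta\re\big(v^*T_\delta(\lambda)v\big)=\delta\,(\re\lambda)\,\|x\|^2+\|u\|^2,
\]
which forces $\delta\re\lambda<0$ and proves the claim.

Consequently $W_\delta\cap\Sigma$ is non-empty. It contains $z_\delta$ or, in
the dissipative case, $z_\delta$ with $R=0$ replaced by $\varepsilon I$ for
small $\varepsilon>0$. Thus $S$ and $\Sigma\setminus S$ both have interior
points in $\Sigma$. Neither is dense, so neither is relative generic.
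\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

The dimension criteria of~\cite{IKS23} follow from one factorization, one
resultant and one tridiagonal example. The example also shows that, for
$\ell=n+m$, the failure of stabilizability is not relative generic either.

The proof explains why the criteria agree with those for unstructured systems.
The polynomials $c$ and $\varrho$ depend only on $(E,A,B)$, so they serve equally
well for~\eqref{eq:DAE}. The port-Hamiltonian structure matters only in
Lemma~\ref{lem:onepoint} and in the choice of the example.

Reference sets with the additional constraint $\rk E\leq r$ are proposed
in~\cite[Sec.~6]{IKS23}. Lemma~\ref{lem:onepoint} remains valid for them,
provided that $z'$ obeys the constraint too. Indeed, $K=EG^+E^*$ then has rank
at most $r$, so $K=LL^*$ with $L$ in the spectral norm unit ball of
$\KK^{\ell\times r}$, and one interpolates $L$ instead of $K$. Dimension criteria
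for these sets would require other polynomials and examples, and we do not
derive them here.

\end{document}
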